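\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\range}[1]{\mathsf{Range}\{#1\}}
\newcommand{\rank}[1]{\mathsf{Rank}\{#1\}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eye}{\bs{I}}\newcommand{\zero}{\bs{0}}
\newcommand{\mA}{\bs{A}}\newcommand{\mB}{\bs{B}}\newcommand{\mF}{\bs{F}}
\newcommand{\mG}{\bs{G}}\newcommand{\mM}{\bs{M}}\newcommand{\mQ}{\bs{Q}}
\newcommand{\mT}{\bs{T}}\newcommand{\mY}{\bs{Y}}\newcommand{\mZ}{\bs{Z}}
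\newcommand{\va}{\bs{a}}\newcommand{\ve}{\bs{e}}\newcommand{\vp}{\bs{p}}
\newcommand{\vt}{\bs{t}}\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}
\newcommand{\vw}{\bs{w}}\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}\newcommand{\vth}{\bs{\theta}}\newcommand{\vxi}{\bs{\xi}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Controllability of a Discrete-Time Linear System with Closed or Semialgebraic Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

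\begin{abstract}
We determine when a discrete-time linear system can be steered between any two states by inputs from a prescribed set. The state matrix is arbitrary, and the set need not be convex, conic or bounded, or contain the origin. If the set is a countable union of path-connected sets, controllability is equivalent to three eigenvector conditions, a one-step range condition, and the absence of an obstruction that we call a barrier. The same holds for every closed set once one eigenvector condition is replaced by accessibility. We deduce that controllability is decidable for all semialgebraic input sets when the data are algebraic. This covers every polynomial input nonlinearity, although state-to-state reachability is known to be undecidable for semialgebraic input sets. A barrier can couple all the modes: in every dimension $N\geq2$ there is an uncontrollable system with an invertible state matrix whose proper quotients are all controllable and whose input set has convex hull $\R^N$. We also extend the known theorem on nonnegative sparse controls to arbitrary cones and to additive nonlinear actuators.
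\end{abstract}

\section{Introduction}
The Kalman and Popov--Belevitch--Hautus (PBH) tests settle controllability of a linear system whose inputs are free~\cite{kalman,hautus}. When the inputs are restricted, the theory has grown one class of constraint sets at a time: nonnegative inputs~\cite{brammer,evans,son}, bounded inputs~\cite{sontag,colonius}, convex sets~\cite{kaba}, and sparse inputs~\cite{josephmurthy}. Joseph~\cite{joseph} treated inputs that are both nonnegative and sparse. This set is neither convex nor compact, yet the answer is again a PBH-type test. Her result raises the question behind this line of work: which input sets, convex or not, make a given linear system controllable? We answer it in discrete time for every closed set and every countable union of path-connected sets, and we turn the answer into an algorithm for semialgebraic sets.

\subsection{Motivation}
Sparsity, dead zones, minimum operating levels and nonlinear actuator characteristics all produce nonconvex input sets. In continuous time, the input set can be replaced by its convex hull~\cite{pachter}. The theorem of~\cite{joseph} suggests that the same is true in discrete time when the state matrix is invertible, and that the modes can be tested one at a time. Both suggestions fail. Consider
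\begin{equation}\label{eq:example}
a_k=\tfrac12a_{k-1}+t_k,\qquad b_k=\tfrac14b_{k-1}+g(t_k),\qquad
g(t)=\begin{cases}-t^2,&t\geq0,\\ |t|^3,&t<0,\end{cases}
\end{equation}
with a free input $t_k\in\R$. Either coordinate can be given any value in one step, and the convex hull of the graph of $g$ is $\R^2$. Now start at the origin and number the inputs backward from the final time, $j=0,1,\ldots$. Put $p=\sum_j2^{-j}\max\{t_j,0\}$ and $q=\sum_j2^{-j}\max\{-t_j,0\}$. The final state has $a=p-q$. Since $(\sum_j2^{-j/2})^2<12$, H\"older's inequality gives $b\geq q^3/12-p^2$. If $a\leq0$, then $b\geq q^3/12-q^2\geq-64/3$. So \eqref{eq:example} is not controllable, and a general test must detect an obstruction that involves both modes.

\subsection{Related work}
\subsubsection{Convex constraints}
Nonnegative inputs were studied in~\cite{brammer} in continuous time and in~\cite{evans,son} in discrete time. For bounded inputs, see~\cite{sontag,colonius}. Kaba and Camlibel~\cite{kaba} treat convex constraints that may also involve the state. They obtain a dual criterion, and make it spectral when the constraint set lies within a bounded distance of its recession cone. They point out that, without this hypothesis, eigenvector tests fail even for convex input sets~\cite[Remark 4.5]{kaba}. Their arguments use convexity of the reachable set, which is not available here.

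\subsubsection{Nonconvex constraints}
Sparse and nonnegative sparse inputs are characterized in~\cite{josephmurthy} and~\cite{joseph}; see~\cite{survey} for a recent survey. Linear systems driven through a static nonlinearity are called Hammerstein systems. Ne\v{s}i\'c~\cite{nesic} gave an exact controllability test for a structured class of polynomial systems of this type. Finite input sets never give exact controllability, and density of their reachable sets is studied in~\cite{chitour}.

\subsubsection{Decidability}
Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell~\cite{fijalkow} proved that it is undecidable whether one given state can be steered to another, even when the input set is a finite union of affine subspaces. We know of no earlier algorithm that decides controllability for general semialgebraic input sets.

\subsection{Our contributions}
Theorem~\ref{thm:main} gives necessary and sufficient conditions for controllability with any state matrix and any input set that is closed or a countable union of path-connected sets. Its new ingredient is the barrier of Definition~\ref{def:barrier}, in which an invariant subspace takes the place of the eigenvector of the PBH test. Theorem~\ref{thm:decide} shows that controllability is decidable for semialgebraic input sets and algebraic data. Corollaries~\ref{cor:cone} and~\ref{cor:sparse} identify the parts of the theorem of~\cite{joseph} that persist for other input sets. Theorem~\ref{thm:curves} gives a closed-form test for polynomial curves when the eigenvalues are distinct and lie in $(0,1)$. It yields systems in which the obstruction involves all $N$ modes (Corollary~\ref{cor:sharp}). Table~\ref{tab:notation} lists our notation.

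\begin{table}[ht]
\caption{Notation}\label{tab:notation}
\centering\normalsize
\begin{tabular}{|r|l|}
\hline
$\norm{\cdot}$ & Euclidean norm, or the induced matrix norm\\
$\ve_i$ & $i$th coordinate vector\\
$\cU+\cW$ & Minkowski sum\\
$\mZ\cU$, $\vz\tran\cU$ & Image of a set under a linear map\\
$\inter\cU$, $\overline{\cU}$, $\conv\cU$ & Interior, closure and convex hull\\
Stable matrix & Matrix whose eigenvalues all have modulus less than one\\
Left eigenpair $(\lambda,\vz)$ of $\mA$ & $\vz\tran\mA=\lambda\vz\tran$ with $\vz\neq\zero$; complex unless called real\\
Countable & Finite or countably infinite\\
\hline
\end{tabular}
\end{table}

\section{Controllability with a General Input Set}
Let $\mA\in\R^{N\times N}$ and let $\cU\subseteq\R^N$ be nonempty. The system $(\mA,\cU)$ is
\begin{equation}\label{eq:sys}
\vx_k=\mA\vx_{k-1}+\vu_k,\qquad \vu_k\in\cU .
\end{equation}
An input matrix $\mB$ with a constraint set $\Omega$ corresponds to $\cU=\mB\Omega$. An input nonlinearity $f$ corresponds to $\cU=f(\Omega)$. The states reachable from $\vx$ in $K$ steps form the set $\mA^K\vx+\cR_K$, where
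\begin{equation}
\cR_K=\cR_K(\mA,\cU)\triangleq\cU+\mA\cU+\cdots+\mA^{K-1}\cU .
\end{equation}
The system is \emph{controllable} if for all $\vx,\vy\in\R^N$ there is $K\geq1$ with $\vy\in\mA^K\vx+\cR_K$.

A \emph{quotient of order $d\geq1$} is a matrix $\mZ\in\R^{d\times N}$ of rank $d$ such that $\mZ\mA=\mM\mZ$ for some (unique) $\mM\in\R^{d\times d}$. Every proper $\mA$-invariant subspace is the kernel of a quotient. The vector $\mZ\vx_k$ obeys the system $(\mM,\mZ\cU)$, which we also call a quotient. It is \emph{proper} if $d<N$. Quotients of a controllable system are controllable.

For $\mF\in\R^{d\times d}$, $\cW\subseteq\R^d$ and $\vw\in\R^d$, define
\begin{equation}\label{eq:sigma}
\sigma_k(\mF,\cW,\vw)\triangleq\sup\Big(\{0\}\cup\big\{\norm{\vv}+\vw\tran\vv:\ \vv\in\mF^k\cW,\ \norm{\vv}\leq1\big\}\Big).
\end{equation}
Note that $0\leq\sigma_k\leq1+\norm{\vw}$.

\begin{defn}\label{def:barrier}
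Let $\mZ$ be a quotient of order $d$ such that the eigenvalues of $\mM$ all lie in the interval $(0,1)$, or all lie in $(1,\infty)$. Put $\mF=\mM$ in the first case and $\mF=\mM^{-1}$ in the second. For $\vw\in\R^d$, the pair $(\mZ,\vw)$ is a \emph{barrier of order $d$} if
\begin{equation}\label{eq:barrier}
\sum_{k=0}^\infty\sigma_k(\mF,\mZ\cU,\vw)<\infty .
\end{equation}
\end{defn}

In the first case, $\mF^k\mZ\vu$ is the effect of an input applied $k$ steps before the final time. Condition~\eqref{eq:barrier} says that the \emph{small} effects lie in the pointed cone $\{\vv:\vw\tran\vv\leq-\norm{\vv}\}$, up to a summable error. Large effects may point anywhere. The second case is the first with time reversed.

\section{Preliminaries}
We recall two known tests for comparison. Neither is used in our proofs.

\begin{known}[{\cite[Theorem 1]{joseph}}]\label{thm:joseph}
Let $s\geq1$, and let $\Omega$ consist of the nonnegative vectors with at most $s$ nonzero entries. Then $(\mA,\mB\Omega)$ is controllable if and only if no left eigenpair has $\vz\tran\mB=\zero$, no real left eigenpair has $\lambda\geq0$ and $\vz\tran\mB\leq\zero$, and $s\geq N-\rank{\mA}$.
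\end{known}

\begin{known}[{\cite[Corollary 16]{colonius}}]\label{thm:bounded}
Let $\mA$ be invertible and let $\Omega$ be a compact convex neighborhood of the origin. Then $(\mA,\mB\Omega)$ is controllable if and only if no left eigenpair has $\vz\tran\mB=\zero$ and every eigenvalue of $\mA$ has modulus one.
\end{known}

\section{Necessary and Sufficient Conditions}
\begin{theorem}\label{thm:main}
Let $\mA\in\R^{N\times N}$, and let $\cU\neq\emptyset$ be a countable union of path-connected sets. Then $(\mA,\cU)$ is controllable if and only if all of the following hold:
\begin{enumerate}[label=(\roman*)]
\item\label{c1} No left eigenpair with $\lambda\neq0$ has $\vz\tran\cU$ countable.
\item\label{c2} No left eigenpair with $|\lambda|\notin\{0,1\}$ has $\vz\tran\cU$ bounded.
\item\label{c3} No real left eigenpair with $\lambda=1$ has $\vz\tran\cU\subseteq(-\infty,0]$.
\item\label{c4} $\cU+\range{\mA}=\R^N$.
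\item\label{c5} There is no barrier.
\end{enumerate}
If instead $\cU\neq\emptyset$ is a countable union of compact sets, for example any closed set, the same statement holds with \ref{c1} replaced by the accessibility condition
\begin{enumerate}[label=(\roman*$'$)]
\item\label{c1p} $\inter\cR_K\neq\emptyset$ for some $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

We make four remarks on the theorem.
\begin{itemize}
\item The first hypothesis holds for convex sets, cones, open sets and semialgebraic sets, and for their continuous images. The second admits Cantor-like sets. For those we claim no spectral form of \ref{c1p}.
\item A barrier of order one exists exactly when a real left eigenpair with $\lambda>0$, $\lambda\neq1$ has $\vz\tran\cU$ bounded on one side. Indeed, put $F=\min\{\lambda,1/\lambda\}$. If $\vz\tran\cU\subseteq(-\infty,b]$ with $b\geq0$, then $w=1$ gives $\sigma_k\leq2bF^k$. If $\vz\tran\cU$ is unbounded on both sides, then for every $w$ we have $\sigma_k\geq F$ infinitely often.
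\item Barriers involve only positive real eigenvalues, and never mix stable with unstable ones. Negative and nonreal eigenvalues can be tested one at a time through \ref{c1} and \ref{c2}.
\item For bounded $\cU$, Conditions \ref{c2} and \ref{c4} say that all eigenvalues have modulus one, and then \ref{c5} is vacuous. This gives Theorem~\ref{thm:bounded}.
\end{itemize}

Theorem~\ref{thm:joseph} has two features: it uses only eigenvectors, and sparsity matters only when $\mA$ is singular. The first extends to all cones.

\begin{cor}\label{cor:cone}
Suppose $t\,\cU\subseteq\cU$ for all $t\geq0$. Then $(\mA,\cU)$ is controllable if and only if \ref{c4} holds, no left eigenpair with $\lambda\neq0$ has $\vz\tran\cU=\{0\}$, and no real left eigenpair with $\lambda>0$ has $\vz\tran\cU\subseteq(-\infty,0]$. Theorem~\ref{thm:joseph} is a special case.
\end{cor}

The second feature needs neither linear actuators nor cones. Let actuator $j\in\{1,\ldots,m\}$ contribute a vector from a set $\cU_j$ that contains $\zero$, and let the contributions add. With at most $s$ actuators active at each step, the input set is
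\begin{equation}
\cU^{[s]}\triangleq\{\vu_1+\cdots+\vu_m:\ \vu_j\in\cU_j,\ \text{at most $s$ of the $\vu_j$ are nonzero}\}.
\end{equation}

\begin{cor}\label{cor:sparse}
Suppose each $\cU_j$ contains $\zero$ and is a countable union of path-connected sets, and let $1\leq s\leq m$. Then $(\mA,\cU^{[s]})$ is controllable if and only if $(\mA,\cU^{[m]})$ is controllable and $\cU^{[s]}+\range{\mA}=\R^N$. In particular, if $\mA$ is invertible, using one actuator at a time loses no controllability.
\end{cor}
\begin{proof}
Both corollaries are proved in Appendix~\ref{app:cors}.
\end{proof}

\subsection{Decidability}
A set is \emph{semialgebraic} if it is defined by a first-order formula in polynomial equations and inequalities over $\R$. Condition~\ref{c5} asks about the convergence of an infinite series for each member of a continuum of candidates $(\mZ,\vw)$. For semialgebraic sets it can nevertheless be checked in finite time.

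\begin{theorem}\label{thm:decide}
There is an algorithm that decides whether $(\mA,\cU)$ is controllable, given a matrix $\mA$ with real algebraic entries and a nonempty semialgebraic set $\cU$ defined by a formula with real algebraic coefficients.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:decide}.
\end{proof}

The theorem makes no assumption on the spectrum or Jordan form of $\mA$, and uses no number-theoretic conjecture. It applies to $\vx_k=\mA\vx_{k-1}+f(\bs{\omega}_k)$, $\bs{\omega}_k\in\Omega$, for every polynomial map $f$ and semialgebraic $\Omega$ with algebraic coefficients. Thus one can decide whether \emph{all} transfers between states are possible, although by~\cite[Theorem 2.1]{fijalkow} one cannot decide whether a \emph{given} transfer is possible. We make no claim of efficiency. Already for $\mA=\zero$, the problem is to decide whether a semialgebraic set equals $\R^N$, which is coNP-hard.

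\subsection{Comparison with eigenvector tests and convexification}
For the following class, barriers can be read off from degrees and signs. Let
\begin{equation}\label{eq:curves}
\mA=\diag(\lambda_1,\ldots,\lambda_N),\quad 1>\lambda_1>\cdots>\lambda_N>0,\qquad \cU=\bigcup_{j=1}^m\vp_j([0,\infty)),
\end{equation}
where each \emph{branch} $\vp_j$ is a vector of polynomials in one variable. Put $\ell_i=-\log\lambda_i$. Fix a nonempty set $\cI\subseteq\{1,\ldots,N\}$ and a branch, and let $\nu_i$ be the degree of its $i$th entry, with $\nu_i=0$ for constants. If $\max_{i\in\cI}\nu_i/\ell_i>0$, the least index in $\cI$ attaining this maximum is the \emph{leader} of the branch in $\cI$. Its \emph{sign} is the sign of the leading coefficient of that entry.

\begin{theorem}\label{thm:curves}
The system \eqref{eq:curves} is controllable if and only if, for every nonempty $\cI$, two branches have the same leader in $\cI$ with opposite signs.
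\end{theorem}

\begin{cor}\label{cor:sharp}
For every $N\geq2$ there is an uncontrollable system of the form \eqref{eq:curves} such that $\conv\cU=\R^N$ and every proper quotient is controllable. It satisfies \ref{c1}--\ref{c4}, and all its barriers have order $N$.
\end{cor}
\begin{proof}
Both results are proved in Appendix~\ref{app:curves}.
\end{proof}

For instance, replace $\frac12$ and $\frac14$ in \eqref{eq:example} by $1>\lambda_1>\lambda_2>0$. The branches are $(t,-t^2)$ and $(-t,t^3)$. By Theorem~\ref{thm:curves}, controllability fails exactly when $\lambda_1^3<\lambda_2\leq\lambda_1^2$. So controllability can depend on multiplicative inequalities between different eigenvalues.

\section{Conclusions}
For closed input sets, and for countable unions of path-connected sets, barriers are the only obstruction to controllability beyond accessibility, eigenvector conditions and a range condition. They reduce to eigenvectors for cones, can involve the entire state space in general, and can be detected algorithmically for semialgebraic sets. We have not bounded the steering time, the size of the inputs, or the complexity of the decision problem. These are natural next questions.

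\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use four lemmas. The first two contain the main idea: for a stable invertible matrix, they determine when the reachable set is dense.

\begin{lemma}\label{lem:gap}
Let $\mF\in\R^{d\times d}$ be stable and invertible, let $\cW\subseteq\R^d$ be unbounded, and suppose $\sum_k\sigma_k(\mF,\cW,\vw)<\infty$. Then $\vw\neq\zero$. Moreover, for each $m\geq1$ there is a nonempty open set $\cO\subseteq\R^d$ that contains no finite sum
\begin{equation}\label{eq:sums}
\sum_j\mF^{k_j}\vu_j,\qquad \vu_j\in\cW,\quad k_j\geq0,\quad\text{no exponent used more than $m$ times}.
\end{equation}
Whether $\vx\in\cO$ depends only on the sequence $(\vw\tran\mF^r\vx)_{r\geq0}$.
\end{lemma}

\begin{lemma}\label{lem:alt}
Let $\mF$ be stable and invertible, and let $\zero\in\cW$. If $\bigcup_K\cR_K(\mF,\cW)$ is not dense, then $(\mF,\cW)$ violates \ref{c2} or \ref{c5}.
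\end{lemma}

\begin{lemma}\label{lem:access}
If $\mA$ is invertible and $\cU$ is a countable union of path-connected sets, then \ref{c1} implies \ref{c1p}.
\end{lemma}

\begin{lemma}\label{lem:cycle}
If \ref{c1p} and \ref{c3} hold, there are $L\geq1$ and $\bar{\vx}\in\R^N$ such that
\begin{equation}\label{eq:cycle}
(\eye-\mA^L)\bar{\vx}\in\inter\cR_L .
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:gap}--\ref{app:cycle}.

\subsection*{Necessity}
Suppose the system is controllable, so that $\bigcup_K\cR_K=\R^N$. If a left eigenpair has $\vz\tran\cU$ countable, then $\vz\tran\R^N$ is countable, which is false. This proves \ref{c1}. If $\cU$ is a countable union of compact sets, so is each $\cR_K$, and Baire's theorem gives \ref{c1p}. If \ref{c3} fails, then $\vz\tran\vx_k$ can never increase, a contradiction. Condition~\ref{c4} holds because every state is of the form $\mA\vx+\vu$.

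Suppose $(\mZ,\vw)$ is a barrier. If $\mF=\mM$, the states of the quotient that are reachable from the origin are sums \eqref{eq:sums} with $\cW=\mZ\cU$ and $m=1$. If $\mF=\mM^{-1}$, the states that can be steered to the origin have the form $-\sum_{k=1}^K\mF^k\mZ\vu_k$. In both cases, controllability implies that every point of $\R^d$ is a sum \eqref{eq:sums}. If $\mZ\cU$ is bounded, these sums are bounded. Otherwise they miss an open set by Lemma~\ref{lem:gap}. This contradiction proves \ref{c5}. The argument for the bounded case, with $\vz\tran$ in place of $\mZ$ and $\lambda^{\pm1}$ in place of $\mF$, proves \ref{c2}.

\subsection*{Sufficiency}
We first record how the conditions behave under three operations.
\begin{itemize}
\item \emph{Quotients.} Conditions \ref{c1}, \ref{c1p}, \ref{c2}, \ref{c3} and \ref{c5} pass to a quotient $\mZ$. Indeed, $\mZ$ is an open map, a left eigenvector $\vy$ of $\mM$ lifts to $\mZ\tran\vy$, and a barrier $(\mY,\vw)$ of the quotient lifts to $(\mY\mZ,\vw)$. Either hypothesis on $\cU$ also passes to $\mZ\cU$.
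\item \emph{Translations.} Conditions \ref{c2} and \ref{c5} are unchanged when $\cU$ is replaced by $\cU+\va$. For \ref{c5}, note that for all large $k$,
\[
\sigma_k(\mF,2\mZ(\cU+\va),\vw)\leq2\sigma_k(\mF,\mZ\cU,\vw)+2(1+\norm{\vw})\norm{\mF^k\mZ\va}.
\]
So a barrier $(\mZ,\vw)$ for $\cU$ gives a barrier $(2\mZ,\vw)$ for $\cU+\va$.
\item \emph{Time reversal.} For invertible $\mA$, the reversed system is $(\mA^{-1},-\mA^{-1}\cU)$. Reversal is an involution and preserves \ref{c2}. It preserves \ref{c5} because a barrier $(\mZ,\vw)$ gives the barrier $(-\mM\mZ,\vw)$ of the reversed system.
\end{itemize}

\emph{Step 1: Reduction to invertible $\mA$.} Applying \ref{c4} $N$ times, we can write any target as $\vy=\mA^N\vx'+\bs{r}$ with $\bs{r}\in\cR_N$. It therefore suffices to steer the initial state into $\vx'+\ker\mA^N$. If $\mA^N=\zero$, there is nothing to prove. Otherwise it suffices that the quotient with kernel $\ker\mA^N$ is controllable. Its state matrix is invertible. So we assume from now on that $\mA$ is invertible. Condition~\ref{c1p} holds by assumption or by Lemma~\ref{lem:access}, and Lemma~\ref{lem:cycle} provides $L$ and $\bar{\vx}$.

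\emph{Step 2: The modes with $|\lambda|\geq1$.} Let $\cE$ be the real spectral subspace of $\mA$ for these eigenvalues. We show that all of $\bar{\vx}+\cE$ is reachable from $\bar{\vx}$. This is essentially~\cite[Theorem 15]{colonius}, and we include a short proof. By \eqref{eq:cycle}, there is an open ball $\cB$ of radius $\delta>0$ about the origin such that every point of $\bar{\vx}+\mA^L\vxi+\cB$ is reachable from $\bar{\vx}+\vxi$, for every $\vxi$. Hence $\bar{\vx}+\cT$ is reachable from $\bar{\vx}$, where $\cT=\bigcup_{n\geq1}\sum_{k<n}\mA^{kL}\cB$ is open and convex. If $\vy\notin\cT$, separation gives $\vz\neq\zero$ with
\[
\vz\tran\vy\geq\sup\vz\tran\cT=\delta\sum_{k\geq0}\norm{\vz\tran\mA^{kL}}>0 .
\]
Thus $\vz\tran\mA^{kL}\to\zero$, which forces $\vz\tran$ to vanish on $\cE$. So $\vy\notin\cE$, and $\cE\subseteq\cT$.

\emph{Step 3: The reachable set of $\bar{\vx}$ is dense.} This follows from Step 2 if $\cE=\R^N$. Otherwise let $\mZ$ be a quotient with kernel $\cE$. Its state matrix $\mF$ is stable and invertible. Fix $\vu_0\in\cU$ and put $\cW=\mZ(\cU-\vu_0)$. The system $(\mF,\cW)$ satisfies \ref{c2} and \ref{c5}. By Lemma~\ref{lem:alt}, the increasing sets $\cR_K(\mF,\cW)$ have a dense union. Now
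\[
\mZ(\mA^K\bar{\vx}+\cR_K)=\Big(\mF^K\mZ\bar{\vx}+\sum_{k<K}\mF^k\mZ\vu_0\Big)+\cR_K(\mF,\cW),
\]
and the vector in parentheses converges as $K\to\infty$. So the image under $\mZ$ of the reachable set of $\bar{\vx}$ is dense. If $\vy$ is reachable from $\bar{\vx}$ in $K$ steps, then every point of $\vy+\mA^K\cE=\vy+\cE$ is reachable too: first apply Step 2, and then the same $K$ inputs. The reachable set is thus the preimage under $\mZ$ of a dense set, and is dense.

\emph{Step 4: Exact steering.} The states that can be steered to a given $\vy$ in $L$ steps form the set $\mA^{-L}(\vy-\cR_L)$. It has an interior point, so by Step 3 it contains a state reachable from $\bar{\vx}$. Hence every state is reachable from $\bar{\vx}$.

The reversed system satisfies \ref{c2} and \ref{c5}. Its $L$-step set is $-\mA^{-L}\cR_L$, so multiplying \eqref{eq:cycle} by $-\mA^{-L}$ gives \eqref{eq:cycle} for the reversed system, with the same $\bar{\vx}$. Steps 2--4 used nothing else besides invertibility. Applied to the reversed system, they show that the original system can steer every state to $\bar{\vx}$. Passing through $\bar{\vx}$ connects any two states.\hfill$\blacksquare$

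\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Write $\sigma_k=\sigma_k(\mF,\cW,\vw)$ and $c=1/\norm{\mF^{-1}}$, so that $\norm{\mF\vv}\geq c\norm{\vv}$ for all $\vv$.

Choose $\vu_n\in\cW$ with $1<\norm{\vu_n}\to\infty$. Let $k_n$ be the least nonnegative integer such that $\norm{\mF^k\vu_n}\leq1$ for all $k\geq k_n$. Then $k_n\to\infty$ and $c<\norm{\mF^{k_n}\vu_n}\leq1$. Along a subsequence, $\mF^{k_n}\vu_n\to\vxi\neq\zero$. For each $r\geq0$, the vector $\vv=\mF^{k_n+r}\vu_n$ satisfies $\norm{\vv}+\vw\tran\vv\leq\sigma_{k_n+r}$. Since $\sigma_k\to0$, we obtain in the limit
\begin{equation}\label{eq:xi}
\vw\tran\mF^r\vxi\leq-\norm{\mF^r\vxi}<0\qquad\text{for all }r\geq0 .
\end{equation}
In particular, $\vw\neq\zero$.

Choose $r_0\geq0$ with $m\sum_{k\geq r_0}\sigma_k\leq c/2$, and define
\[
\cO=\Big\{\vx:\ \vw\tran\mF^{r_0}\vx>c/2\ \text{ and }\ \inf_{r>r_0}\vw\tran\mF^r\vx>-c/2\Big\}.
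\]
The powers of $\mF$ are bounded, so the infimum is a Lipschitz function of $\vx$, and $\cO$ is open. By \eqref{eq:xi}, it contains $-t\vxi$ for large $t$.

Let $\vx$ be a sum \eqref{eq:sums}. Let $r\geq r_0$ be the least integer such that $\norm{\mF^{k_j+r}\vu_j}\leq1$ for every $j$. By \eqref{eq:sigma},
\[
\vw\tran\mF^r\vx\leq\sum_j\big(\sigma_{k_j+r}-\norm{\mF^{k_j+r}\vu_j}\big)\leq\frac c2-\sum_j\norm{\mF^{k_j+r}\vu_j}.
\]
If $r=r_0$, then $\vx$ violates the first inequality defining $\cO$. If $r>r_0$, minimality gives an index $j$ with $\norm{\mF^{k_j+r-1}\vu_j}>1$. Then $\norm{\mF^{k_j+r}\vu_j}>c$, so $\vw\tran\mF^r\vx<-c/2$, and $\vx$ violates the second inequality.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:alt}}\label{app:alt}
Put $\cS=\bigcup_K\cR_K(\mF,\cW)$. Since $\zero\in\cW$, this is the set of sums \eqref{eq:sums} with $m=1$. We study the displacements that can be produced from the arbitrarily remote past. They form a closed semigroup. Passing to its cone of rays and dividing out the largest subspace is a device from the theory of Lie semigroups~\cite{hhl}.

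\emph{Claim.} If $\cS$ is not dense, there are a quotient $\mZ$ of some order $d$, with $\mZ\mF=\mG\mZ$, and a vector $\vw\in\R^d$ such that
\begin{equation}\label{eq:claim}
\sum_k\sigma_k(\mG,\mZ\cW,\vw)<\infty\qquad\text{and}\qquad\vw\tran\cH=\{0\}.
\end{equation}
Here $\cH$ is the real spectral subspace of $\mG$ for its negative and nonreal eigenvalues.

\emph{Step 1: The quotient.} Let $\cS_n=\overline{\mF^n\cS}$. These sets decrease with $n$, so $\Gamma=\bigcap_{n\geq0}\cS_n$ satisfies $\mF\Gamma=\Gamma$. Also $\zero\in\Gamma$. If $\vx\in\mF^n\cR_K(\mF,\cW)$, then $\vx+\mF^{n+K}\cS\subseteq\mF^n\cS$, and hence $\vx+\Gamma\subseteq\cS_n$. Taking limits in $\vx$ gives
\begin{equation}\label{eq:absorb}
\cS_n+\Gamma\subseteq\cS_n\quad\text{for all }n,\qquad\text{and so}\qquad\Gamma+\Gamma\subseteq\Gamma .
\end{equation}
Consequently, $\cC=\{\vx:t\vx\in\Gamma\text{ for all }t\geq0\}$ is a closed convex cone with $\mF\cC=\cC$. The subspace $\cV=\cC\cap(-\cC)$ is $\mF$-invariant. It is proper because it lies in $\overline{\cS}$. Let $\mZ$ be a quotient with kernel $\cV$, and let $\mG$ be its state matrix, which is stable and invertible.

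By \eqref{eq:absorb}, the closed sets $\cS_n$ and $\cC$ are invariant under translations by $\cV$. Their images under $\mZ$ are therefore closed, and each set is the full preimage of its image. So $\cK=\mZ\cC$ is a closed convex cone with $\cK\cap(-\cK)=\{\zero\}$ and $\mG\cK=\cK$, and
\begin{equation}\label{eq:ray}
t\vth\in\mZ\cS_n\ \text{ for all }t\geq0\text{ and all }n\quad\Longrightarrow\quad\vth\in\cK .
\end{equation}

\emph{Step 2: The vector $\vw$.} We have $\cK\cap\cH=\{\zero\}$. Otherwise this pointed, closed, $\mG$-invariant cone has a compact convex base. Brouwer's theorem, applied to the map that $\mG$ induces on the base, would give an eigenvector in $\cH$ with a positive eigenvalue.

If $\cK=\{\zero\}$, put $\vw=\zero$. Otherwise, the convex hull of the unit vectors of $\cK$ is a compact subset of $\cK\setminus\{\zero\}$. We separate it strictly from $\cH$ and rescale the separating vector. In both cases,
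\begin{equation}\label{eq:w}
\vw\tran\cH=\{0\},\qquad\vw\tran\vv\leq-2\norm{\vv}\quad\text{for all }\vv\in\cK .
\end{equation}

\emph{Step 3: Summability.} Suppose that $\sum_k\sigma_k(\mG,n\mZ\cW,\vw)=\infty$ for every integer $n\geq1$. Fix $n$. For each $k\geq n$ for which this $\sigma_k$ is positive, choose $\vv_k\in\mG^k\mZ\cW$ with
\[
\norm{\vv_k}\leq1/n,\qquad n\big(\norm{\vv_k}+\vw\tran\vv_k\big)\geq\sigma_k/2>0 .
\]
Then $\sum_k\norm{\vv_k}=\infty$. The directions $\vv_k/\norm{\vv_k}$ lie in the compact set
\[
\Theta=\{\vth:\norm{\vth}=1,\ \vw\tran\vth\geq-1\}.
\]
Cover $\Theta$ by finitely many balls of radius $1/n$ with centers in $\Theta$. For one center $\vth_n$, the vectors $\vv_k$ whose directions lie in that ball have infinite total length. Given $t\geq0$, finitely many of these vectors have a total length $t'\in[t,t+1/n]$. Their sum $\vy_n(t)$ satisfies $\norm{\vy_n(t)-t'\vth_n}\leq t'/n$. It belongs to $\mZ\cS_n$, because the exponents are distinct and at least $n$.

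Take a subsequence along which $\vth_n\to\vth\in\Theta$. Then $\vy_n(t)\to t\vth$ for every $t\geq0$. The sets $\mZ\cS_n$ are closed and decreasing, so \eqref{eq:ray} gives $\vth\in\cK$. By \eqref{eq:w}, $\vw\tran\vth\leq-2$, which contradicts $\vth\in\Theta$. So the series converges for some $n$. Replacing $\mZ$ by $n\mZ$ proves the Claim.

\emph{Step 4: Removing the other eigenvalues.} Take $\mZ$ and $\vw$ from the Claim. If $\mZ\cW$ is bounded, any left eigenvector $\vy$ of $\mG$ gives a left eigenvector $\mZ\tran\vy$ of $\mF$ that violates \ref{c2}.

Otherwise, apply Lemma~\ref{lem:gap} to $\mG$, $\mZ\cW$ and $\vw$. It gives $\vw\neq\zero$, so $\cH\neq\R^d$. It also gives a nonempty open set $\cO$ disjoint from $\mZ\cS$. Since $\vw\tran\mG^r\cH=\{0\}$ for all $r$, we have $\cO+\cH=\cO$. Let $\mY$ be a quotient of $(\mG,\mZ\cW)$ with kernel $\cH$. Then $\mY\cO$ is open and disjoint from $\mY\mZ\cS$. Thus the quotient $\mY\mZ$ has all its eigenvalues in $(0,1)$, and its reachable set from the origin is not dense. Apply the Claim to this quotient system. The further quotient that it provides also has its eigenvalues in $(0,1)$, so we obtain a barrier. This barrier lifts to $(\mF,\cW)$, and \ref{c5} fails.\hfill$\blacksquare$

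\section{Proof of Lemma~\ref{lem:access}}\label{app:access}
Let $\cD$ be the set of differences $\vu'-\vu$ of points joined by a path in $\cU$. The span of $\cD,\mA\cD,\ldots,\mA^{N-1}\cD$ is $\mA$-invariant. If it were proper, some left eigenvector $\vz$ would annihilate it. Then $\vz\tran\vu$ would be constant on each path-connected subset of $\cU$, contradicting \ref{c1}. As $\mA$ is invertible, any $N$ consecutive sets $\mA^k\cD$ therefore span $\R^N$. So we can successively choose $0\leq k_1<\cdots<k_N$ and $\va_i\in\cD$ such that the matrix $\mT$ with columns $\mA^{k_i}\va_i$ is invertible.

It follows that, for $K>k_N$, the set $\cR_K$ contains a translate of $\sum_i\bs{\gamma}_i([0,1])$, where $\bs{\gamma}_i$ is a path from $\zero$ to $\mT\ve_i$. Such a sum has an interior point. This is known even for continua~\cite{banakh}, and we give the argument for paths. Extend $\bs{\gamma}_i$ to $\R$ by $\bs{\gamma}_i(t+1)=\bs{\gamma}_i(t)+\mT\ve_i$, and put $\Phi(\vt)=\sum_i\bs{\gamma}_i(t_i)$. The map $\psi(\vt)=\Phi(\vt)-\mT\vt$ is continuous and bounded. For each $\vy$, Brouwer's theorem gives a solution of $\vt=\mT^{-1}(\vy-\psi(\vt))$, so $\Phi$ is onto. Hence countably many translates of the compact set $\Phi([0,1]^N)$ cover $\R^N$. By Baire's theorem, this set has an interior point.\hfill$\blacksquare$

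\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Let $\cO=\inter\cR_K\neq\emptyset$. We first show that
\begin{equation}\label{eq:meet}
\inter\cR_L\cap\range{\eye-\mA}\neq\emptyset\qquad\text{for all large }L .
\end{equation}
This is clear if $\eye-\mA$ is invertible. Otherwise, let the rows of $\mQ$ be a real basis of the left eigenspace for the eigenvalue $1$. Then $\mQ\mA=\mQ$ and $\ker\mQ=\range{\eye-\mA}$. By \ref{c3} and separation, the origin is interior to $\conv\mQ\cU$. It is then interior to $\conv\cD$ for some finite $\cD\subseteq\mQ\cU$.

Put $c=\sum_{\va\in\cD}\norm{\va}$. Every point of $j\conv\cD$ is within distance $c$ of a sum of exactly $j$ elements of $\cD$. To see this, round each of its coefficients up or down to an integer, keeping their total equal to $j$.

The set $\mQ\cO$ contains an open ball, with center $\vy$ and radius $\delta$, say. Fix $n$ with $n\delta>c$. For all large $j$ we have $-n\vy\in j\conv\cD$, so some $\va\in\mQ\cR_j$ satisfies $\norm{\va+n\vy}\leq c$. The open set
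\[
\cO+\mA^K\cO+\cdots+\mA^{(n-1)K}\cO+\mA^{nK}\cR_j\subseteq\cR_{nK+j}
\]
has an image under $\mQ$ that contains the open ball of radius $n\delta$ about $n\vy+\va$. This ball contains the origin, which proves \eqref{eq:meet}.

Let $L$ be a large prime, so that no eigenvalue $\lambda\neq1$ has $\lambda^L=1$. Then $\eye+\mA+\cdots+\mA^{L-1}$ is invertible, and $\range{\eye-\mA^L}=\range{\eye-\mA}$. Now \eqref{eq:meet} gives \eqref{eq:cycle}.\hfill$\blacksquare$

\section{Proofs of Corollaries~\ref{cor:cone} and~\ref{cor:sparse}}\label{app:cors}
\emph{Corollary~\ref{cor:cone}.} A cone is path-connected, so Theorem~\ref{thm:main} applies. The first two conditions are necessary by that theorem. If the third fails, then $\vz\tran\vx_k\leq0$ along every trajectory from the origin, so it is necessary too.

Conversely, a nonzero cone $\vz\tran\cU$ is uncountable and unbounded, so the stated conditions imply \ref{c1}--\ref{c4}. Suppose $(\mZ,\vw)$ is a barrier. For large $k$ we have $\sigma_k\leq1/2$, and by homogeneity
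\[
\vw\tran\mF^k\mZ\vu\leq-\tfrac12\norm{\mF^k\mZ\vu}\qquad\text{for all }\vu\in\cU .
\]
If $\vw=\zero$, then $\mZ\cU=\{\zero\}$, and we let $\vy$ be any real left eigenvector of $\mF$. Otherwise, since the spectrum of $\mF$ is positive, its Jordan form shows that $\vw\tran\mF^k/\norm{\vw\tran\mF^k}$ converges to a left eigenvector $\vy\tran$. In both cases $\vz=\mZ\tran\vy$ is a real left eigenvector of $\mA$ with $\lambda>0$ and $\vz\tran\cU\subseteq(-\infty,0]$, which is excluded. So \ref{c5} holds.

To obtain Theorem~\ref{thm:joseph}, it remains to translate \ref{c4}. Let $g=N-\rank{\mA}$. If $g=0$, the condition is vacuous. Otherwise, let the rows of $\mQ$ be a basis of the left null space of $\mA$. Then \ref{c4} says that $\mQ\mB\Omega=\R^g$. By a dimension count and Carath\'eodory's theorem for cones, this holds exactly when $s\geq g$ and the columns of $\mQ\mB$ positively span $\R^g$. The latter means that no real left eigenpair with $\lambda=0$ has $\vz\tran\mB\leq\zero$.\hfill$\blacksquare$

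\emph{Corollary~\ref{cor:sparse}.} Necessity follows from $\cU^{[s]}\subseteq\cU^{[m]}$ and \ref{c4}. For sufficiency, note that every element of $\cU^{[m]}$ is a sum of $m$ elements of $\cU^{[s]}$. An eigenpair that violates \ref{c1}, \ref{c2} or \ref{c3} for $\cU^{[s]}$ therefore does so for $\cU^{[m]}$, which is impossible.

Suppose $(\mA,\cU^{[s]})$ has a barrier $(\mZ,\vw)$. As in the necessity part of Appendix~\ref{app:main}, controllability of $(\mA,\cU^{[m]})$ makes every point of $\R^d$ a sum \eqref{eq:sums} with $\cW=\mZ\cU^{[s]}$, now with each exponent used at most $m$ times. This is impossible for bounded $\cW$, and contradicts Lemma~\ref{lem:gap} for unbounded $\cW$. Thus $(\mA,\cU^{[s]})$ satisfies \ref{c1}--\ref{c5}. Since $\cU^{[s]}$ is a countable union of path-connected sets, Theorem~\ref{thm:main} applies.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:decide}}\label{app:decide}
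We use two standard facts~\cite{bpr}. A semialgebraic set has finitely many path components. Quantifiers can be eliminated effectively from first-order formulas over $\R$ with real algebraic coefficients, so sentences of this kind are decidable.

By the first fact, Theorem~\ref{thm:main} applies. A semialgebraic subset of $\mathbb{C}$ is countable exactly when neither of its two coordinate projections contains a nontrivial interval. So \ref{c1}--\ref{c4} are first-order sentences, and only \ref{c5} needs an argument.

Fix an order $d\leq N$ and one of the two intervals in Definition~\ref{def:barrier} that contains an eigenvalue of $\mA$. Let $\bs{\Pi}$ be the spectral projector of $\mA$ for the eigenvalues in that interval. The admissible $\mZ$ are those of rank $d$ with $\mZ\bs{\Pi}=\mZ$ and $\mZ\mA=\mM\mZ$ for some $\mM$. This is a first-order condition. Let $\mu_1,\ldots,\mu_p\in(0,1)$ be these eigenvalues in the first case, and their reciprocals in the second. Write $\bs{\mu}^k=(\mu_1^k,\ldots,\mu_p^k)$. From the Jordan form we compute a matrix $\bs{\Psi}$ of polynomials with real algebraic coefficients such that
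\[
\mF^k\mZ=\mZ\bs{\Psi}(k,\bs{\mu}^k)\qquad\text{for all admissible $\mZ$ and all }k\geq0 .
\]
Write $\sigma_k=\sigma_k(\mF,\mZ\cU,\vw)$. Treating $k$ and the entries of $\bs{\mu}^k$ as independent real variables, and eliminating quantifiers in \eqref{eq:sigma}, we compute quantifier-free formulas $\phi$ and $\chi$ such that, for $k\geq1$,
\begin{equation}
\sigma_k\leq\tau\iff\phi(\mZ,\vw,\tau,k,\bs{\mu}^k),\qquad k\sigma_k\leq\epsilon\iff\chi(\mZ,\vw,\epsilon,k,\bs{\mu}^k).
\end{equation}

\emph{Step 1: Eventual truth is semialgebraic.} This device is familiar from the verification of linear loops; see, for example,~\cite{almagor,dcosta}. After substituting $\bs{\mu}^k$, each polynomial in $\chi$ becomes a finite sum
\[
\sum_{\rho,n}c_{\rho,n}(\mZ,\vw,\epsilon)\,k^n\rho^k
\]
over distinct pairs $(\rho,n)$. The $c_{\rho,n}$ are polynomials. Each $\rho$ is a product of powers of the $\mu_i$, so the $\rho$ are positive algebraic numbers and can be compared exactly. For fixed $(\mZ,\vw,\epsilon)$, the sum either vanishes identically or eventually has the sign of the nonzero coefficient with the lexicographically largest $(\rho,n)$. So the truth value of $\chi$ is eventually constant in $k$. Moreover, we can compute a formula $\chi_\infty(\mZ,\vw,\epsilon)$ that holds exactly when $k\sigma_k\leq\epsilon$ for all large $k$.

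\emph{Step 2: For fixed admissible $\mZ$ and fixed $\vw$,}
\begin{equation}\label{eq:tauber}
\sum_k\sigma_k<\infty\iff k\sigma_k\to0 .
\end{equation}
If $k\sigma_k\not\to0$, then for some $\epsilon>0$ we have $k\sigma_k>\epsilon$ infinitely often. By Step 1 this holds for all large $k$, and the series diverges.

For the converse, write each polynomial in $\phi$ as $\sum_{j=0}^Da_j(k)\tau^j$. Each sequence $a_j(k)$ is either identically zero or asymptotic to $ck^n\rho^k$ with $c\neq0$ and $\rho>0$. The truth value of $\phi$ changes at $\tau=\sigma_k$. So one of these polynomials vanishes there without vanishing identically in $\tau$. If $\sigma_k>0$, its largest term $|a_j(k)|\sigma_k^j$ is positive and at most $D$ times another term $|a_{j'}(k)|\sigma_k^{j'}$. Hence $\sigma_k^{j-j'}$ is within a factor $D$ of $|a_{j'}(k)/a_j(k)|$.

We conclude that there are a constant $C$ and a finite list of sequences $g(k)=k^q\rho^k$, with $q\in\mathbb{Q}$ and $\rho>0$, with the following property. For each large $k$, either $\sigma_k=0$, or $g(k)/C\leq\sigma_k\leq Cg(k)$ for some $g$ in the list. Each such $g$ is either summable or satisfies $\liminf kg(k)>0$. If $k\sigma_k\to0$, only the summable ones can occur for large $k$. This proves \eqref{eq:tauber}.

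By Steps 1 and 2, a barrier of the chosen order and type exists exactly when the sentence
\[
\exists\,\mZ\text{ admissible}\ \ \exists\,\vw\ \ \forall\,\epsilon>0:\ \chi_\infty(\mZ,\vw,\epsilon)
\]
is true. Deciding at most $2N$ such sentences decides \ref{c5}.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:curves} and Corollary~\ref{cor:sharp}}\label{app:curves}
\emph{Theorem~\ref{thm:curves}.} Call $\cI$ \emph{balanced} if two branches have the same leader in $\cI$ with opposite signs. The eigenvalues are distinct, so every quotient has the form $\mT\mZ_\cI$, where $\mZ_\cI$ is the projection onto the coordinates in some $\cI$ and $\mT$ is invertible. We show that a barrier of this form exists exactly when $\cI$ is not balanced. This suffices: \ref{c3} and \ref{c4} always hold for \eqref{eq:curves}, and \ref{c1} and \ref{c2} hold when all singletons are balanced.

Fix $\cI$ and a branch $\vp$, and consider the vectors $\vv=\mZ_\cI\mA^k\vp(t)$ with $t\geq0$. If the branch has no leader, they are exponentially small in $k$. Otherwise let $h$ be the leader, let $\varsigma=\pm1$ be its sign, and put
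\[
\beta=\nu_h/\ell_h,\qquad\delta_i=\beta\ell_i-\nu_i,\qquad\bar t=\max\{t,1\},\qquad\rho=e^{-k}\,\bar t^{\,\beta}.
\]
For $i\in\cI$ we have $\delta_i\geq0$, with $\delta_i>0$ if $i<h$, and
\[
|v_i|\leq C\rho^{\ell_i}\,\bar t^{\,-\delta_i}.
\]
Here and below, $C$ and $c$ denote positive constants independent of $k$ and $t$. Choose $\eta\in(0,1)$ with $\eta\ell_N<(1-\eta)\delta_i/\beta$ for all $i<h$ in $\cI$.

If $\rho<e^{-\eta k}$, then $\norm{\vv}\leq Ce^{-\eta\ell_1k}$. If $\rho\geq e^{-\eta k}$ and $k$ is large, then $t\geq e^{(1-\eta)k/\beta}$ is large, so $\varsigma v_h\geq c\rho^{\ell_h}$. In that case,
\[
\frac{|v_i|}{|v_h|}\leq C\rho^{\ell_i-\ell_h}\quad(i>h),\qquad\frac{|v_i|}{|v_h|}\leq Ce^{(\eta\ell_N-(1-\eta)\delta_i/\beta)k}\quad(i<h).
\]
The first bound is small when $\norm{\vv}$ is small, and the second tends to zero. We have proved the following.
\begin{itemize}
\item[($*$)] For every $\gamma>0$ there is $\epsilon>0$ such that, for all large $k$, each $\vv$ with $\norm{\vv}\leq\epsilon$ either has norm at most $Ce^{-\eta\ell_1k}$ or has direction within $\gamma$ of $\varsigma\ve_h$.
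\end{itemize}

Suppose $\cI$ is not balanced. Let $\vw$ be $-2$ times the sum of the distinct vectors $\varsigma\ve_h$ that arise from the branches. Then $\vw\tran(\varsigma\ve_h)=-2$ for each of them. Apply ($*$) to all branches with $\gamma=1/(1+\norm{\vw})$ and a common $\epsilon$. Vectors of the second kind in ($*$) have $\norm{\vv}+\vw\tran\vv\leq0$. So $(\mZ_\cI/\epsilon,\vw)$ has exponentially small $\sigma_k$, and is a barrier.

Suppose $\cI$ is balanced, with common leader $h$, and take any $\mT$ and $\vw$. The function $f(\vv)=\norm{\mT\vv}+\vw\tran\mT\vv$ is positive at $\varsigma\ve_h$ for at least one sign $\varsigma$. Choose $\gamma$ so that $f\geq c>0$ on the unit vectors within $\gamma$ of $\varsigma\ve_h$. Apply ($*$) to a branch with leader $h$ and sign $\varsigma$, and decrease $\epsilon$ so that $\epsilon\norm{\mT}\leq1$. For all large $k$, continuity in $t$ gives a vector $\vv$ from this branch with $\norm{\vv}=\epsilon$. By ($*$), $\sigma_k\geq f(\vv)\geq c\epsilon$. So $(\mT\mZ_\cI,\vw)$ is not a barrier.\hfill$\blacksquare$

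\emph{Corollary~\ref{cor:sharp}.} Let $\lambda_i=2^{-i}$, so that $\ell_i$ is proportional to $i$. Take the $2N$ branches
\[
t\ve_i\quad(1\leq i\leq N),\qquad\vp_i(t)=-t\ve_i+t^3\ve_{i+1}\quad(1\leq i<N),\qquad\vp_N(t)=-t^2\ve_N+t\ve_1 .
\]
Since $3/(i+1)>1/i$ and $1\geq2/N$, every leader in $\{1,\ldots,N\}$ has a positive sign. So the system is not controllable.

A nonempty proper subset $\cI$ contains an index $i$ whose cyclic successor is not in $\cI$. This index is the leader in $\cI$ of both $t\ve_i$ and $\vp_i$, with opposite signs. Thus all nonempty proper subsets are balanced. Hence \ref{c1}--\ref{c4} hold, all proper quotients are controllable, and every barrier has order $N$.

Finally, suppose $\vz\in\R^N$ and $\vz\tran\cU$ is bounded above. The branches $t\ve_i$ give $z_i\leq0$ for all $i$. The branch $\vp_N$ then gives $z_N=0$, and $\vp_{N-1},\ldots,\vp_1$ successively give $z_{N-1}=\cdots=z_1=0$. So $\cU$ lies in no half-space, and $\conv\cU=\R^N$.\hfill$\blacksquare$

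\end{document}
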